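\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathcal U}
\newcommand{\Uc}{\mathcal U^*}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Lf}{L_{\nabla f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dual}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
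\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Sharp second-order conditions for subregularity]
{Sharp second-order conditions for strong metric subregularity in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wachsmuth and Walter derived strong metric subregularity for composite problems
on dual Banach spaces from a second-order condition and a regularity hypothesis
on the subdifferential of the convex term. We remove this hypothesis and obtain
a condition which is necessary and sufficient, together with an explicit and
optimal sufficient condition. For twice epi-differentiable problems, we show that
quadratic growth, subregularity and the Polyak--\L ojasiewicz--Kurdyka property
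are equivalent under a one-sided assumption on the smooth term, and we find the
best constants. They are worse than in finite dimensions. Accordingly, the local
complexity of the proximal gradient method is cubic in the condition number, and
this order is attained. We also determine for which Hessians the
finite-dimensional theory extends to Hilbert spaces, and we treat bang-bang
control with Neumann boundary conditions.

\medskip\noindent Keywords: strong metric subregularity, quadratic growth,
twice epi-differentiability, proximal gradient method, bang-bang control.

\smallskip\noindent 2020 Mathematics Subject Classification: 49J52, 49J53, 49K30, 90C48.
\end{abstract}
\maketitle

\section{Introduction}
We study the behavior of the problem
\begin{equation}\tag{$\mathcal P$}
 \min_{u\in\U} J(u)\coloneqq f(u)+g(u)
\end{equation}
near a stationary point $\bar u$. Here $\U$ is the dual of a separable Banach
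space $Y$, the function $g$ is convex, and $f$ has a Lipschitz gradient with
values in $Y$. Second-order optimality conditions describe quadratic growth (QG)
of $J$. Linear convergence of first-order methods, however, is derived from the
Polyak--\L ojasiewicz--Kurdyka inequality (P\L K) or from strong metric
subregularity (SMS) of $\nabla f+\partial g$. For nonconvex $f$, these do not
follow from growth.

The main stability result of Wachsmuth and Walter \cite[Theorem~6.11]{WW} links
the two sides. Put $\bar\xi=-\nabla f(\bar u)$, fix $X\in\{Y,\Uc\}$, and let
$g''$ be the weak* second subderivative of $g$ at $\bar u$ for $\bar\xi$. Their
theorem gives SMS, for subgradients in $X$, under four hypotheses.
\begin{itemize}[leftmargin=3.6em]
\item[(H)] There is $A=f''(\bar u)\colon\U\to Y$ with
 $t_n^{-1}(\nabla f(\bar u+t_nh_n)-\nabla f(\bar u))\to Ah$ in $Y$ whenever
 $t_n\searrow0$, $h_n\ws h$ and $\bar u+t_nh_n\in\dom g$.
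\item[(N)] If $t_n\searrow0$, $\norm{h_n}=1$, $h_n\ws h$, $X\ni z_n\to z\in Y$ and
 $\bar\xi+t_nz_n\in\partial g(\bar u+t_nh_n)$, then $(h,z)\ne(0,0)$.
\item[(R)] All sequences as in (N) satisfy $\dual zh\ge g''(h)$.
\item[(SSC)] $\dual{Ah}h+g''(h)>0$ for all $h\ne0$.
\end{itemize}
The regularity hypothesis (R) fails for simple functions on $\R$, and in the
bang-bang application of \cite{WW} it needs a separate analysis of the graph of
$\partial g$. Moreover, the theorem has no converse and gives no constants.
We improve it in four ways.
\begin{enumerate}
\item Assuming only (H), Theorem~\ref{thm:main} characterizes SMS in terms of the
 epi-limits of the second-order difference quotients of $g$. It contains
 \cite[Theorem~6.11]{WW}. It also shows that (R) can be deleted if $g''$ in (SSC)
 is replaced by
 \[
  \rho=\frac{g''}{1+\sqrt{1-g''/g''_+}},
 \]
 where $g''_+$ is the upper second epi-derivative. This expression is optimal,
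 and it equals $g''$ if $g$ is twice epi-differentiable. The choice of $X$ turns
 out to be irrelevant.
\item If $J$ is twice epi-differentiable, (H) can be replaced by a one-sided
 bound $-L$ on the curvature of $f$ along weak* convergent sequences. By
 Theorem~\ref{thm:const}, growth with constant $\theta$ then implies SMS with
 every $\nu<\nu_*$ and P\L K with every $\lambda>\theta/\nu_*^2$, where
 \begin{equation}\label{eq:nu}
  \nu_*=\begin{cases}
   \bigl(\sqrt{\theta+L}-\sqrt L\bigr)^2&\text{if }\theta\le3L,\\
   (\theta-L)/2&\text{if }\theta\ge3L.
  \end{cases}
 \end{equation}
 Both bounds are optimal for all $\theta$ and $L$. In contrast, every
 $\nu<\theta$ is admissible in the Euclidean result \cite[Theorem~6.10]{WW}.
 For large $L/\theta$, the proximal gradient method with step parameter $L=\Lf$
 halves the residual near $\bar u$ in $O((L/\theta)^3)$ steps, and we prove a
 matching lower bound.
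\item It is asked in \cite{WW} whether the Euclidean result extends to Hilbert
 spaces. By Theorem~\ref{thm:hilbert}, the coercive second-order condition yields
 SMS for all strongly twice epi-differentiable $g$ exactly if the essential
 spectrum of the Hessian lies in $(0,\infty)$. Quadratic growth does so exactly
 if it lies in $[0,\infty)$.
\item For bang-bang control with Neumann conditions, a case left open in
 \cite[Section~7.5]{WW}, we compute $g''$ and prove the equivalence of SSC, QG,
 SMS and P\L K.
\end{enumerate}

\subsection{Related work}
For convex functions, QG and SMS are equivalent \cite{AG}. For nonconvex
functions, subregularity at a minimizer implies growth \cite{DMN}, and the
converse holds if growth dominates the nonconvexity, that is, if $\theta>L$; see
\cite{DMN} and \cite[Proposition~6.2]{WW}. The characterizations of growth in
\cite{DL} concern minimizers of perturbed problems rather than their stationary
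points. In $\R^n$, the equivalence is known for semi-algebraic functions
\cite{DI} and under prox-regularity and twice epi-differentiability
\cite{CHNT,CTT,MS}. These arguments use compactness of the unit sphere.

The description of growth by weak* second subderivatives and a nondegeneracy
condition is due to \cite{CW18,WW22,BW}. From Christof and Wachsmuth
\cite[Theorems~2.7 and~2.13]{CW20} we borrow the idea of testing a variational
inequality with recovery sequences for multiples of the limit direction, as well
as the two settings of Lemma~\ref{lem:P}. In that work, a Lipschitz estimate for
the perturbed solutions is a hypothesis, whereas here it is the conclusion.
Theorem~\ref{thm:main} is modelled on the graphical derivative criterion in $\R^n$
\cite{Levy} and rests on a weak* variant of Attouch's theorem \cite{Att}; see
\cite{Do} for the reflexive theory.

\subsection{Outline}
Section~\ref{sec:not} fixes the setting. The abstract results and the examples
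showing their sharpness are in Section~\ref{sec:stab}. Section~\ref{sec:alg}
treats the proximal gradient method and Section~\ref{sec:bb} the control problem.

\section{Notation \& standing assumptions}\label{sec:not}
We regard $Y$ as a subspace of $\Uc$ and write $\dual\cdot\cdot$ for both
pairings. Convex subdifferentials are subsets of $\Uc$, balls $B_R(u)$ are closed,
and $t_n\searrow0$ means $0<t_n\to0$. The following assumption is always in force.
Its first two items follow from \cite[Assumption~2.1]{WW}.

\begin{assumption}\label{ass}
Let $Y$ be a separable Banach space and $\U=Y^*$.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item $g\colon\U\to(-\infty,\infty]$ is proper, convex and sequentially weak*
 lower semicontinuous.
\item $f\colon\dom g\to\R$ satisfies
 $f(v)-f(u)=\int_0^1\dual{\nabla f(u+s(v-u))}{v-u}\dd s$ for a map
 $\nabla f\colon\dom g\to Y$ with Lipschitz constant $\Lf$. Outside $\dom g$ we
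 set $J=\infty$.
\item $\bar u\in\dom g$ and $\bar\xi\coloneqq-\nabla f(\bar u)\in\partial g(\bar u)$.
\end{enumerate}
\end{assumption}
By the Krein--\v Smulian theorem, $g$ is weak* lower semicontinuous. We set
\[
 D(v,u)\coloneqq f(v)-f(u)-\dual{\nabla f(u)}{v-u},\qquad
 s_X(u)\coloneqq\inf\{\norm{\nabla f(u)+\xi}\mid\xi\in\partial g(u)\cap X\},
\]
so that $\abs{D(v,u)}\le\frac12\Lf\norm{v-u}^2$. Each of the properties
\begin{align}
 \tfrac\theta2\norm{u-\bar u}^2&\le J(u)-J(\bar u),\tag{QG}\label{QG}\\
 \nu\norm{u-\bar u}&\le s_X(u),\tag{SMS}\label{SMS}\\
 J(u)-J(\bar u)&\le\tfrac\lambda2s_X(u)^2\tag{P\L K}\label{PLK}
\end{align}
is required for all $u\in B_R(\bar u)\cap\dom g$ with $J(u)\le J(\bar u)+\eta$,
where all constants are positive. In \eqref{QG}, one may take $\eta=\infty$ after
decreasing $R$.

For $t>0$, consider the difference quotients
\[
 g_t(h)\coloneqq\frac{g(\bar u+th)-g(\bar u)-t\dual{\bar\xi}h}{t^2/2},\qquad
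 J_t(h)\coloneqq\frac{J(\bar u+th)-J(\bar u)}{t^2/2}.
\]
The function $g_t$ is convex and nonnegative, $g_t(0)=0$, and
\begin{equation}\label{eq:scale}
 \bar\xi+tz\in\partial g(\bar u+th)\iff 2z\in\partial g_t(h)
 \quad\Longrightarrow\quad g_t(h)\le2\dual zh.
\end{equation}

\begin{definition}
The weak* second subderivative and its upper counterpart are
\[
 g''(h)\coloneqq\inf_{t_n\searrow0}\ \inf_{h_n\ws h}\liminf_{n\to\infty}g_{t_n}(h_n),
 \qquad
 g''_+(h)\coloneqq\sup_{t_n\searrow0}\ \inf_{h_n\ws h}\limsup_{n\to\infty}g_{t_n}(h_n).
\]
We call $g$ \emph{twice epi-differentiable} if, for all $h$ and $t_n\searrow0$,
there are $h_n\ws h$ with $g_{t_n}(h_n)\to g''(h)$. We add \emph{strongly} if one
can achieve $h_n\to h$. The same notions for $J$ are defined by means of $J_t$.

A sequence $t_n\searrow0$ \emph{generates} $q\colon\U\to[0,\infty]$ if
$\liminf g_{t_n}(h_n)\ge q(h)$ whenever $h_n\ws h$, and if every $h$ has a
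\emph{recovery sequence} $h_n\ws h$ with $g_{t_n}(h_n)\to q(h)$. The set of all
functions generated in this way is denoted by $\LL(g)$.
\end{definition}
The functions $g''$, $g''_+$ and $J''$ are positively homogeneous of degree two.
Every $q\in\LL(g)$ is convex with $q(0)=0$ and $g''\le q\le g''_+$, but it need not
be homogeneous. If $(t_n)$ generates $q$, so do its subsequences. If $g$ is twice
epi-differentiable, then $\LL(g)=\{g''\}$.

\section{Stability and regularity properties}\label{sec:stab}
\subsection{Subgradients in the predual}
Let $\varphi$ be proper, convex and weak* lower semicontinuous on $\U$. Then
$\varphi$ is the conjugate of $\varphi_*(y)\coloneqq\sup_u(\dual yu-\varphi(u))$,
$y\in Y$. Applied to $\varphi_*$, the Br\o ndsted--Rockafellar theorem \cite{BR}
reads as follows.

\begin{lemma}\label{lem:BR}
Let $u\in\dom\varphi$, $y\in Y$ and $\eps\ge0$ satisfy
$\varphi(v)\ge\varphi(u)+\dual y{v-u}-\eps$ for all $v$. Then there are $u'\in\U$
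and $y'\in\partial\varphi(u')\cap Y$ with $\norm{u'-u}\le\sqrt\eps$ and
$\norm{y'-y}\le\sqrt\eps$.
\end{lemma}

The next statement uses an approximation of bidual subgradients of the kind
introduced by Rockafellar \cite{Roc} and Gossez \cite{Gos}.

\begin{proposition}\label{prop:X}
If \eqref{SMS} or \eqref{PLK} holds for one $X\in\{Y,\Uc\}$, then it holds for the
other, with the same $\nu$ or $\lambda$ and with $R/2$, $\eta/2$ in place of $R$, $\eta$.
\end{proposition}
\begin{proof}
Clearly $s_{\Uc}\le s_Y$. Given $\xi\in\partial g(u)$ and
$s\coloneqq\norm{\nabla f(u)+\xi}$, it therefore suffices to find $u_\eps\to u$ with
$J(u_\eps)\to J(u)$ and $\limsup s_Y(u_\eps)\le s$ as $\eps\searrow0$. Put
$\varphi\coloneqq g+\dual{\nabla f(u)}\cdot$ and
$\psi(y)\coloneqq\varphi_*(y)-\dual yu+\varphi(u)\ge0$. Then
\begin{equation}\label{eq:slope}
 \psi^*(v)=\varphi(u+v)-\varphi(u)\ge-s\norm v\qquad\forall v\in\U.
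\end{equation}
We claim that some $y\in Y$ satisfies $\norm y<s+\eps$ and $\psi(y)<\eps$.
Otherwise, we can separate the epigraph of $\psi$ from the open convex set
$\{\norm y<s+\eps\}\times(-\infty,\eps)$. This gives
$(v,\beta)\in\U\times[0,1]$, $(v,\beta)\ne0$, with
\[
 \dual yv-\beta\psi(y)\le-(s+\eps)\norm v-\beta\eps\qquad\forall y\in\dom\psi.
\]
As $\psi\ge0$, we get $\psi^*(v)<-s\norm v$, contrary to \eqref{eq:slope}.

Lemma~\ref{lem:BR} now provides $y_\eps\in\partial\varphi(u_\eps)\cap Y$ with
$\norm{u_\eps-u}\le\sqrt\eps$ and $\norm{y_\eps}\le s+\eps+\sqrt\eps$. From
$-s\sqrt\eps\le\varphi(u_\eps)-\varphi(u)\le\norm{y_\eps}\sqrt\eps$ we obtain
$J(u_\eps)\to J(u)$. Finally, $y_\eps-\nabla f(u)\in\partial g(u_\eps)\cap Y$ gives
$s_Y(u_\eps)\le\norm{y_\eps}+\Lf\sqrt\eps$.
\end{proof}

As a consequence, the additional hypotheses of \cite[Lemmas~6.7 and~6.8]{WW} for
$X=Y$ are not needed to obtain growth. We include the short argument, which for
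$X=\Uc$ is that of \cite[Lemmas~6.8 and~6.9]{WW}; see also \cite{NT}.

\begin{corollary}\label{cor:KLQG}
Let $X\in\{Y,\Uc\}$. If $\bar u$ is a local minimizer satisfying \eqref{SMS}, then
it is a strict local minimizer satisfying \eqref{PLK}. If it is a strict local
minimizer satisfying \eqref{PLK}, then \eqref{QG} holds with $\theta=1/\lambda$.
\end{corollary}
\begin{proof}
We may assume $X=\Uc$. In the first case, nearby points with the value $J(\bar u)$
are local minimizers, hence stationary, hence equal to $\bar u$. Moreover,
\eqref{PLK} follows from
$J(u)-J(\bar u)\le s_X(u)\norm{u-\bar u}+\frac12\Lf\norm{u-\bar u}^2$.

In the second case, decrease $R$ so that $\bar u$ is the only minimizer on
$B_R(\bar u)$, and set $\phi\coloneqq\sqrt{J-J(\bar u)}$ on this ball. Let
$0<r<\norm{u-\bar u}\le R/2$ and $\phi(u)^2\le\eta$. Ekeland's principle gives
$w$ with $\norm{w-u}\le r$, $\phi(w)\le\phi(u)$ and
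$\phi\ge\phi(w)-r^{-1}\phi(u)\norm{\cdot-w}$. Thus $w$ is an interior point,
$\phi(w)>0$, and $J\ge J(w)-\alpha\norm{\cdot-w}$ near $w$, where
$\alpha\coloneqq2\phi(w)\phi(u)/r$. Consequently, $w$ minimizes the convex function
$\dual{\nabla f(w)}\cdot+g+\alpha\norm{\cdot-w}$, and the sum rule gives
$s_X(w)\le\alpha$. Now \eqref{PLK} at $w$ yields $\phi(u)^2\ge r^2/(2\lambda)$.
Let $r\to\norm{u-\bar u}$.
\end{proof}

\subsection{A characterization of strong metric subregularity}
We first identify (N) with the nondegeneracy condition
\begin{equation}\tag{NDC}\label{NDC}
 \liminf_{n\to\infty}g_{t_n}(h_n)>0\quad
 \text{whenever }t_n\searrow0,\ h_n\ws0,\ \norm{h_n}=1.
\end{equation}

\begin{lemma}\label{lem:NDC}
For each $X\in\{Y,\Uc\}$, condition {\rm(N)} is equivalent to \eqref{NDC}. If it
holds, every sequence $t_n\searrow0$ has a subsequence generating some $q\in\LL(g)$.
\end{lemma}
\begin{proof}
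Sequences violating (N) violate \eqref{NDC} by \eqref{eq:scale}. Conversely, let
$g_{t_n}(h_n)\to0$ with $t_n,h_n$ as in \eqref{NDC}. Lemma~\ref{lem:BR} with $y=0$
gives $2z_n\in\partial g_{t_n}(h_n')\cap Y$ with $z_n\to0$ and
$\norm{h_n'-h_n}\to0$. With $r_n\coloneqq\norm{h_n'}\to1$, the triples
$(r_nt_n,h_n'/r_n,z_n/r_n)$ violate (N).

Assume \eqref{NDC}, let $(y_i)$ be dense in $Y$, and put
$d(h,v)\coloneqq\sum_i2^{-i}\min\{1,\abs{\dual{y_i}{h-v}}\}$. This metric induces
the weak* topology on balls. Hence $(\U,d)$ is $\sigma$-compact and separable. In a
separable metric space, every sequence of functions has a $\Gamma$-convergent
subsequence \cite[Proposition~8.1 and Theorem~8.5]{DM}. Thus, along a subsequence,
some $q$ has the two required properties with $d$-convergence in place of weak*
convergence. Weak* convergent sequences are $d$-convergent, and for $q(h)=\infty$
the constant sequence is a recovery sequence.

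It remains to show that a $d$-convergent sequence with
$\limsup g_{t_n}(h_n)<\infty$ is bounded. Suppose that $\norm{h_n}\to\infty$ along a
subsequence. Then $k_n\coloneqq h_n/\norm{h_n}\ws0$. For
$r_n\coloneqq\min\{\norm{h_n},t_n^{-1/2}\}$ we have $r_n\to\infty$, $r_nt_n\to0$
and, by convexity,
\[
 g_{r_nt_n}(k_n)=r_n^{-2}g_{t_n}(r_nk_n)\le r_n^{-2}g_{t_n}(h_n)\to0.
\]
This contradicts \eqref{NDC}.
\end{proof}

\begin{lemma}\label{lem:att}
Assume \eqref{NDC} and let $h\in\U$, $z\in Y$, $X\in\{Y,\Uc\}$. Then
$2z\in\partial q(h)$ for some $q\in\LL(g)$ if and only if there are sequences with
\begin{equation}\label{eq:graph}
 t_n\searrow0,\qquad h_n\ws h,\qquad X\ni z_n\to z,\qquad 2z_n\in\partial g_{t_n}(h_n).
\end{equation}
\end{lemma}
\begin{proof}
Given \eqref{eq:graph}, we may assume by Lemma~\ref{lem:NDC} that $(t_n)$ generates
some $q$. For $v\in\U$ with recovery sequence $(v_n)$, we have
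$g_{t_n}(v_n)\ge g_{t_n}(h_n)+2\dual{z_n}{v_n-h_n}$. Since $z_n$ converges in norm
to an element of $Y$, it follows that $q(v)\ge q(h)+2\dual z{v-h}$. The choice
$v=0$ shows that $q(h)<\infty$.

Conversely, let $(t_n)$ generate $q$, let $2z\in\partial q(h)$, and let $(k_n)$ be
a recovery sequence for $h$. Fix $M>1+\sup\norm{k_n}$, and let $\varphi_n$ equal
$g_{t_n}$ on $B_M(0)$ and $\infty$ elsewhere. By weak* compactness,
$\varphi_n-2\dual z\cdot$ has a minimizer $v_n$. Along any subsequence with
$v_n\ws v$,
\[
 \liminf\bigl(\varphi_n(v_n)-2\dual z{v_n}\bigr)\ge q(v)-2\dual zv
 \ge q(h)-2\dual zh=\lim\bigl(\varphi_n(k_n)-2\dual z{k_n}\bigr).
\]
Hence $k_n$ minimizes $\varphi_n-2\dual z\cdot$ up to an error tending to zero.
Lemma~\ref{lem:BR} gives $2z_n\in\partial\varphi_n(h_n)\cap Y$ with $z_n\to z$ and
$\norm{h_n-k_n}\to0$. For large $n$ we have $\norm{h_n}<M$, and convexity yields
$2z_n\in\partial g_{t_n}(h_n)$.
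\end{proof}

For $0<g''(h)<\infty$, we define
\[
 \rho(h)\coloneqq\frac{g''(h)}{1+\sqrt{1-g''(h)/g''_+(h)}},
\]
with $g''(h)/\infty=0$. Otherwise, we set $\rho(h)\coloneqq g''(h)$. Note that
$\frac12g''\le\rho\le g''$. We can now state the first main result, in which $g$ is
subject to Assumption~\ref{ass} only.

\begin{theorem}\label{thm:main}
Under {\rm(H)}, the following are equivalent.
\begin{enumerate}
\item \eqref{SMS} holds with $X=\Uc$, $\eta=\infty$ and some $\nu,R>0$.
\item \eqref{SMS} holds with $X=Y$ and some $\nu,R,\eta>0$.
\item \eqref{NDC} holds and, for every $q\in\LL(g)$, the inclusion
 $0\in2Ah+\partial q(h)$ has only the solution $h=0$.
\end{enumerate}
These conditions are satisfied if \eqref{NDC} holds and
\begin{equation}\label{eq:rho}
 \dual{Ah}h+\rho(h)>0\qquad\forall h\in\U\setminus\{0\}.
\end{equation}
\end{theorem}
\begin{proof}
Observe that (H) forces $A0=0$. The implication (i)$\Rightarrow$(ii) is trivial.

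``(ii)$\Rightarrow$(iii)'': Suppose that (iii) fails. Then there are sequences as in
\eqref{eq:graph} with $X=Y$, $z=-Ah$ and $\liminf\norm{h_n}>0$. Indeed, if
\eqref{NDC} fails, Lemma~\ref{lem:NDC} provides them with $h=0$, and otherwise
Lemma~\ref{lem:att} provides them with $h\ne0$. Put
$u_n\coloneqq\bar u+t_nh_n\to\bar u$. By \eqref{eq:scale}, $g_{t_n}(h_n)$ is bounded,
so $J(u_n)\to J(\bar u)$. By (H),
\[
 s_Y(u_n)\le\norm{\nabla f(u_n)-\nabla f(\bar u)+t_nz_n}=o(t_n),
\]
which contradicts (ii).

``(iii)$\Rightarrow$(i)'': We start as in \cite{WW}. If (i) fails, there are
$\xi_n\in\partial g(u_n)$ with $t_n\coloneqq\norm{u_n-\bar u}\searrow0$ and
$\norm{\nabla f(u_n)+\xi_n}=o(t_n)$. Along a subsequence,
$h_n\coloneqq(u_n-\bar u)/t_n\ws h$, and (H) gives
$z_n\coloneqq(\xi_n-\bar\xi)/t_n\to-Ah$. Lemma~\ref{lem:NDC} shows that $h\ne0$, and
Lemma~\ref{lem:att} gives $-2Ah\in\partial q(h)$ for some $q\in\LL(g)$. This
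contradicts (iii).

For the last assertion, it suffices to prove that
\[
 q\in\LL(g),\quad 2z\in\partial q(h)\qquad\Longrightarrow\qquad
 b\coloneqq\dual zh\ge\rho(h).
\]
Put $\alpha\coloneqq g''(h)\le q(h)<\infty$ and $\beta\coloneqq g''_+(h)$. The
subgradient inequality at $0$ gives $b\ge\alpha/2$, which settles the cases
$\alpha=0$ and $\beta=\infty$. Otherwise, we use it at $\sigma h$ with
$\sigma\coloneqq b/\beta>0$ and find
\[
 \sigma^2\beta\ge q(\sigma h)\ge\alpha+2(\sigma-1)b.
\]
This means $(\beta-b)^2\le\beta^2-\alpha\beta$, whence
$b\ge\beta-\sqrt{\beta^2-\alpha\beta}=\rho(h)$.
\end{proof}

\begin{remark}
To recover \cite[Theorem~6.11]{WW}, assume (N), (R) and (SSC). Then \eqref{NDC}
holds. If $h\ne0$ solved the inclusion in (iii), we could normalize the sequences
from Lemma~\ref{lem:att} as in the proof of Lemma~\ref{lem:NDC}, along a subsequence
on which $\norm{h_n}$ converges. Then (R) and homogeneity would give
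$-\dual{Ah}h\ge g''(h)$, contrary to (SSC).
\end{remark}

The function $\rho$ cannot be enlarged, whatever the ratio $g''_+/g''\in(1,\infty)$.

\begin{example}
Let $\U=\R$, $\bar u=0$, $\alpha>0$ and $r>1$. Let $g$ be the piecewise linear
interpolant of $\alpha u^2/2$ with nodes $\pm r^j$, $j\in\mathbb Z$, and $g(0)=0$.
The quotient $2g(u)/u^2$ is invariant under $u\mapsto ru$, and its range is
$[\alpha,\alpha(1+r)^2/(4r)]$. Therefore
\[
 g''(h)=\alpha h^2,\qquad g''_+(h)=\frac{(1+r)^2}{4r}\alpha h^2,\qquad
 \rho(h)=\frac{1+r}{2r}\alpha h^2.
\]
For $f(u)=-\rho(u)/2$, the left-hand side of \eqref{eq:rho} vanishes. The left
derivative of $g$ at $r^j$ is $\rho(1)r^j$. Hence all nodes are stationary and
\eqref{SMS} fails. The case $\alpha=r=2$ is \cite[Example~6.4]{WW}.
\end{example}

\subsection{Quadratic growth and optimal constants}
We now replace (H) by a one-sided condition with a parameter $L\ge0$, which
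involves no second derivative of $f$.
\begin{itemize}[leftmargin=3.6em]
\item[(H$_L$)] If $t_n\searrow0$, $\norm{h_n}=1$, $h_n\ws h$ and $v_n\ws\sigma h$ with
 $\sigma\in[0,1]$, and if $\bar u+t_nh_n$ and $\bar u+t_nv_n$ lie in $\dom g$, then
 \[
  \liminf_{n\to\infty}\,2t_n^{-2}D(\bar u+t_nv_n,\bar u+t_nh_n)\ge-L(1-\sigma)^2.
 \]
\end{itemize}
It holds with $L=0$ if $f$ is convex, and with $L=\Lf$ if $\dim\U<\infty$.

\begin{lemma}\label{lem:P}
Suppose that one of the following holds.
\begin{enumerate}
\item {\rm(H)} is satisfied and $g$ is twice epi-differentiable.
\item $\nabla f(u)=\nabla f(\bar u)+A(u-\bar u)+o(\norm{u-\bar u})$ on $\dom g$ for a
 bounded linear $A\colon\U\to Y$, the form $h\mapsto\dual{Ah}h$ is sequentially
 weak* lower semicontinuous, and $g$ is strongly twice epi-differentiable.
\end{enumerate}
Then $J$ is twice epi-differentiable with $J''(h)=\dual{Ah}h+g''(h)$. Moreover,
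{\rm(H$_L$)} holds for each $L\ge0$ such that $\dual{Ah}h\ge-L\norm h^2$ on $\U$.
In case {\rm(i)}, it also holds with $L=\Lf$.
\end{lemma}
\begin{proof}
Let $t_n\searrow0$, $h_n\ws h$ and $u_n\coloneqq\bar u+t_nh_n\in\dom g$.
In case (i), dominated convergence gives
\begin{equation}\label{eq:taylor}
 J_{t_n}(h_n)-g_{t_n}(h_n)=\frac{2D(u_n,\bar u)}{t_n^2}
 =\frac2{t_n}\int_0^1\dual{\nabla f(\bar u+st_nh_n)-\nabla f(\bar u)}{h_n}\dd s
 \to\dual{Ah}h.
\end{equation}
This proves the claims on $J$. Now consider sequences as in (H$_L$). Replacing
$(t_n,h_n)$ by $(t_n/\sigma,\sigma h_n)$ in (H) shows $A(\sigma h)=\sigma Ah$ for
$\sigma>0$, and $A0=0$. Since
\[
 D(\bar u+t_nv_n,u_n)=D(\bar u+t_nv_n,\bar u)-D(u_n,\bar u)
 -t_n\dual{\nabla f(u_n)-\nabla f(\bar u)}{v_n-h_n},
\]
the expression in (H$_L$) tends to $(1-\sigma)^2\dual{Ah}h$. Here $\norm h\le1$ and
$\norm{Ah}\le\Lf$.

In case (ii), \textbf{A2} shows that the left-hand side of \eqref{eq:taylor} equals
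$\dual{Ah_n}{h_n}+o(1)$ and that the expression in (H$_L$) equals
$\dual{A(v_n-h_n)}{v_n-h_n}+o(1)$. The claims follow from the lower semicontinuity
of the form and its continuity along norm convergent recovery sequences.
\end{proof}

The number in \eqref{eq:nu} is positive and has the representation
\begin{equation}\label{eq:numax}
 \nu_*=\max_{\sigma\in[0,1]}\frac{\theta(1-\sigma^2)-L(1-\sigma)^2}{2(1+\sigma)}.
\end{equation}
Indeed, for $p=1+\sigma$ the quotient equals $\theta+2L-(\theta+L)p/2-2L/p$, which
is maximal on $[1,2]$ at $p=\max\{1,2\sqrt{L/(\theta+L)}\}$. The following is our
second main result.

\begin{theorem}\label{thm:const}
Assume {\rm(H$_L$)}, let $J$ be twice epi-differentiable, and let \eqref{QG} hold
with constant $\theta$. Then, for all $\nu\in(0,\nu_*)$ and $\lambda>\theta/\nu_*^2$,
there is $R>0$ such that \eqref{SMS} and \eqref{PLK} hold with $X=\Uc$ and
$\eta=\infty$.
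\end{theorem}
\begin{proof}
Let $\xi_n\in\partial g(u_n)$ with $t_n\coloneqq\norm{u_n-\bar u}\searrow0$, and put
\[
 h_n\coloneqq(u_n-\bar u)/t_n,\qquad s_n\coloneqq\norm{\nabla f(u_n)+\xi_n}/t_n,
 \qquad E_n\coloneqq J_{t_n}(h_n).
\]
Since $E_n\ge\theta$ for large $n$, both assertions follow once we show that
$\liminf s_n^2/E_n\ge\nu_*^2/\theta$. We pass to a subsequence realizing this lower
limit, which we may assume to be finite. If $\bar u+t_nv\in\dom g$, the subgradient
inequality gives
\begin{equation}\label{eq:key}
 J_{t_n}(v)\ge E_n-2s_n\norm{v-h_n}+2t_n^{-2}D(\bar u+t_nv,u_n).
\end{equation}
The choice $v=0$ yields $E_n\le2s_n+\Lf$, so $(s_n)$ and $(E_n)$ are bounded. Along
a further subsequence, $s_n\to s$, $E_n\to E=\kappa^2\theta$ with $\kappa\ge1$, and
$h_n\ws h$. Then $0\le J''(h)\le E$.

Fix $\sigma\in[0,1]$ and choose $v_n\ws\sigma h$ with
$J_{t_n}(v_n)\to\sigma^2J''(h)\le\sigma^2E$; for $\sigma=0$ take $v_n=0$. As $(v_n)$
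is bounded, \eqref{QG} gives $\theta\norm{v_n}^2\le J_{t_n}(v_n)$ for large $n$.
Consequently,
\[
 \limsup\norm{v_n-h_n}\le1+\sigma\kappa\le\kappa(1+\sigma).
\]
We insert $v_n$ in \eqref{eq:key} and use (H$_L$) to obtain
\[
 2s\kappa(1+\sigma)\ge E(1-\sigma^2)-L(1-\sigma)^2
 \ge\kappa^2\bigl(\theta(1-\sigma^2)-L(1-\sigma)^2\bigr).
\]
By \eqref{eq:numax}, $s\ge\kappa\nu_*$, that is, $s^2/E\ge\nu_*^2/\theta$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Assume {\rm(H$_L$)} for some $L$, let $J$ be twice epi-differentiable, and let
$X\in\{Y,\Uc\}$. The following are equivalent.
\begin{enumerate}
\item \eqref{QG} holds.
\item \eqref{SMS} holds and $\bar u$ is a local minimizer.
\item \eqref{PLK} holds and $\bar u$ is a strict local minimizer.
\end{enumerate}
This applies if {\rm(H)} holds and $g$ is twice epi-differentiable. In that case,
{\rm(i)} holds if and only if {\rm(SSC)} and \eqref{NDC} hold.
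\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:const}, Corollary~\ref{cor:KLQG} and Lemma~\ref{lem:P}.
The last assertion is the no-gap result of \cite{CW18,WW22,BW}, and it follows from
\eqref{eq:taylor}. Indeed, growth gives $J''(h)\ge\theta\norm h^2$ and \eqref{NDC}.
If growth fails, there are $t_n\searrow0$ and $h_n\ws h$ with $\norm{h_n}=1$ and
$\limsup J_{t_n}(h_n)\le0$. This violates (SSC) if $h\ne0$ and \eqref{NDC} if $h=0$.
\end{proof}

The constants of Theorem~\ref{thm:const} are optimal, even for Hessians of rank at
most one.

\begin{example}\label{ex:sharp}
Let $\theta>0$, $L\ge0$, $c\coloneqq\theta+L$, $Y=C([0,1])$ and $\U=\MM([0,1])$.
We write $\delta_x$ for Dirac measures and $m(u)\coloneqq u([0,1])$. Let $C$ be the
set of all measures $x\pi$ having the density $x$ with respect to a probability
measure $\pi$ on $[0,1]$. This set is convex and weak* compact. Define
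\[
 f(u)\coloneqq-\frac L2m(u)^2,\qquad
 g(u)\coloneqq\frac c2\int x\dd u\ \text{ for }u\in C,\qquad
 g(u)\coloneqq\infty\ \text{ otherwise},
\]
and $\bar u\coloneqq0$. Then $\bar\xi=0$, we may take $\Lf=L$, and (H) holds with the
constant function $Ah=-Lm(h)$. For $u=x\pi$, we have $\norm u=m(u)$ and
$g(u)=\frac c2\int x^2\dd\pi\ge\frac c2m(u)^2$. Thus \eqref{QG} holds globally with
constant $\theta$.

If $h_n\ws h$ and $g_{t_n}(h_n)=ct_n^{-1}\int x\dd h_n$ stays bounded, then $h\ge0$
and $\int x\dd h=0$. Hence $h=s\delta_0$ with $s\ge0$, and
$\liminf g_{t_n}(h_n)\ge cs^2$. Equality is attained by $h_n=s\delta_{st_n}$.
Therefore $g$ is twice epi-differentiable, and Theorem~\ref{thm:const} applies.

For $t\in(0,1]$, let $u_t\coloneqq t\delta_t$ and define $w\in\Uc$ by
$\dual wv\coloneqq\nu_*t\,\bigl(v(\{t\})-v([0,1]\setminus\{t\})\bigr)$. Put
$\xi\coloneqq w-\nabla f(u_t)$. Then $g(x\pi)-\dual\xi{x\pi}=\int\omega\dd\pi$, where
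\[
 \omega(x)=\tfrac c2x^2-Ltx+\nu_*tx\quad(x\ne t),\qquad
 \omega(t)=(\tfrac c2-L-\nu_*)t^2.
\]
For $x=\sigma t\ne t$, we find
\[
 \omega(x)-\omega(t)
 =t^2\Bigl(\nu_*(1+\sigma)-\tfrac12\bigl(\theta(1-\sigma^2)-L(1-\sigma)^2\bigr)\Bigr)\ge0,
\]
by \eqref{eq:numax} if $\sigma<1$ and trivially if $\sigma>1$. So
$\xi\in\partial g(u_t)$, and
\[
 \norm{u_t}=t,\qquad J(u_t)=\theta t^2/2,\qquad s_{\Uc}(u_t)\le\nu_*t.
\]
In view of Proposition~\ref{prop:X}, neither $\nu>\nu_*$ nor
$\lambda<\theta/\nu_*^2$ is admissible, for either choice of $X$.
\end{example}

\subsection{The Hilbert space case}
Let $\U=Y$ be an infinite-dimensional separable Hilbert space, let $A$ be bounded
and self-adjoint, and let $e(A)$ be the minimum of its essential spectrum. We call
$(f,g,\bar u)$ \emph{admissible for $A$} if Assumption~\ref{ass} holds,
$\nabla f(u)=\nabla f(\bar u)+A(u-\bar u)+o(\norm{u-\bar u})$, and $g$ is strongly
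twice epi-differentiable. The last property is the Mosco version used in \cite{Do}.

\begin{theorem}\label{thm:hilbert}
\leavevmode
\begin{enumerate}
\item \eqref{QG} implies \eqref{SMS} for all admissible triples if and only if $e(A)\ge0$.
\item The condition
 \begin{equation}\label{eq:coer}
  \exists\,\theta>0:\qquad\dual{Ah}h+g''(h)\ge\theta\norm h^2\quad\forall h\in\U
 \end{equation}
 implies \eqref{SMS} for all admissible triples if and only if $e(A)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The negative part of $A-e(A)I$ is compact. Hence $h_n\rightharpoonup h$ implies
\begin{equation}\label{eq:ess}
 \liminf\bigl(\dual{Ah_n}{h_n}-e(A)\norm{h_n-h}^2\bigr)\ge\dual{Ah}h.
\end{equation}
For $e(A)\ge0$, Lemma~\ref{lem:P}(ii) and Theorem~\ref{thm:const} thus show that
\eqref{QG} implies \eqref{SMS}. Let $e(A)>0$ and assume \eqref{eq:coer}. If
\eqref{QG} failed, there would be $t_n\searrow0$ and $h_n\rightharpoonup h$ with
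$\norm{h_n}=1$ and $\limsup J_{t_n}(h_n)\le0$. Since
$J_{t_n}(h_n)=g_{t_n}(h_n)+\dual{Ah_n}{h_n}+o(1)$, \eqref{eq:ess} would give
$\theta\norm h^2+e(A)(1-\norm h^2)\le0$, which is impossible. This proves
sufficiency in both parts.

Now let $b\coloneqq-e(A)\ge0$. Put $\beta\coloneqq3b/2$ if $b>0$ and
$\beta\coloneqq1$ if $b=0$, and let $\eps\coloneqq(\beta-b)/2$. By Weyl's criterion,
there are an orthonormal basis $(e_k)_{k\in\N}$ and an infinite set $K\subset\N$ with
$\sum_{k\in K}\norm{(A+bI)e_k}^2\le\eps^2$. The orthogonal projection $P$ onto the
closed span of $(e_k)_{k\in K}$ satisfies $\norm{(A+bI)P}\le\eps$, so
$\dual{APh}{Ph}+\beta\norm{Ph}^2\ge\eps\norm{Ph}^2$. By Young's inequality, there is
$M>0$ such that
\begin{equation}\label{eq:qcoer}
 q(h)\coloneqq\beta\norm{Ph}^2+M\norm{h-Ph}^2\quad\text{satisfies}\quad
 \dual{Ah}h+q(h)\ge\tfrac\eps2\norm h^2.
\end{equation}
Let $r_k\coloneqq2^{-k}$. Define convex functions $\varphi_k$ by
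$\varphi_k(s)=\infty$ for $\abs s>r_k$ and, for $\abs s\le r_k$, by
\[
 \varphi_k(s)\coloneqq\begin{cases}
  Ms^2/2&\text{if }k\notin K,\\
  b\max\{3s^2/4,\ r_k\abs s-r_k^2/4\}&\text{if }k\in K,\ b>0,\\
  \int_0^{\abs s}\min\{\tau,r_k^2\}\dd\tau&\text{if }k\in K,\ b=0.
 \end{cases}
\]
We take $g(u)\coloneqq\sum_k\varphi_k(\dual{e_k}u)$, $f(u)\coloneqq\frac12\dual{Au}u$
and $\bar u\coloneqq0$. Each $\varphi_k(s)$ equals $q(e_k)s^2/2$ on a neighborhood
$I_k$ of zero. Fatou's lemma gives $g''\ge q$. Given $h$ and $t_n\searrow0$, replace
by zero those coordinates of $h$ for which $t_n\dual{e_k}h\notin I_k$. The resulting
vectors satisfy $h_n\to h$ and $g_{t_n}(h_n)=q(h_n)\to q(h)$. Thus the triple is
admissible with $g''=q$, and \eqref{eq:coer} holds. If $b>0$, then $g\ge q/2$, and
\eqref{eq:qcoer} also gives \eqref{QG}.

For $k\in K$, however, $\partial g(r_ke_k)$ contains $br_ke_k$ if $b>0$ and
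$r_k^2e_k$ if $b=0$. Hence $s_Y(r_ke_k)\le r_k\norm{(A+bI)e_k}+r_k^2=o(r_k)$, and
\eqref{SMS} fails.
\end{proof}
In these counterexamples $\dom g$ is compact. Requiring $f$ to be weakly lower
semicontinuous on $\dom g$, as in \cite{WW}, therefore does not change the result.

\section{Convergence rates for the proximal gradient method}\label{sec:alg}
We consider \cite[Algorithm~3.6]{WW}. Starting from $u_0\in\dom g$, it selects a
minimizer $u_{k+1}$ of
\[
 Q_k(v)\coloneqq f(u_k)+\dual{\nabla f(u_k)}{v-u_k}+g(v)+\tfrac{L_k}2\norm{v-u_k}^2,
\]
where $L_k\in[L_a,L_b]\subset(0,\infty)$ is such that $J(u_{k+1})\le Q_k(u_{k+1})$.
Put $d_k\coloneqq\norm{u_{k+1}-u_k}$ and $r_k\coloneqq J(u_k)-J(\bar u)$. As in
\cite[Lemmas~3.8 and~3.10]{WW}, the sum rule gives $\xi_k\in\partial g(u_{k+1})$ with
\begin{equation}\label{eq:opt}
 \norm{\nabla f(u_k)+\xi_k}=L_kd_k,\qquad
 \dual{\nabla f(u_k)+\xi_k}{u_k-u_{k+1}}=L_kd_k^2,
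\end{equation}
and this implies
\begin{equation}\label{eq:desc}
 r_k-r_{k+1}\ge\tfrac12L_ad_k^2,\qquad s_{\Uc}(u_{k+1})\le(\Lf+L_b)d_k.
\end{equation}
The rate in the first part of the next theorem is that of \cite[Theorem~5.5]{WW}.
We do not need $\xi_k\in Y$, nor that $\bar u$ is known to be an accumulation point.

\begin{theorem}\label{thm:alg}
Let \eqref{QG} and \eqref{PLK} hold with some $X\in\{Y,\Uc\}$. There is $\eps>0$ such
that $u_K\in B_\eps(\bar u)$ implies
\[
 \frac\theta2\norm{u_k-\bar u}^2\le r_k\le(1+\tau)^{K-k}r_K\quad\forall k\ge K,
 \qquad\tau\coloneqq\frac{L_a}{\lambda(\Lf+L_b)^2}.
\]
In particular, under the assumptions of Theorem~\ref{thm:const} with
$L_a=L_b=\Lf=L\ge\theta$, this holds with $\tau=\theta^3/(256L^3)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:X}, we may use $X=\Uc$ and common constants $R,\eta$. Put
$\gamma_k\coloneqq\norm{u_k-\bar u}$. From $Q_k(u_{k+1})\le Q_k(\bar u)$ and
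$\bar\xi\in\partial g(\bar u)$ we obtain
\[
 \tfrac12L_k(d_k^2-\gamma_k^2)\le\Lf\gamma_k(\gamma_k+d_k),\qquad
 r_{k+1}\le\tfrac12(\Lf+L_b)\gamma_k^2.
\]
The first inequality gives $\gamma_{k+1}\le C_1\gamma_k$ with
$C_1\coloneqq2+2\Lf/L_a$. Set $C_2\coloneqq\max\{1,\sqrt{(\Lf+L_b)/\theta}\}$, and
choose $\eps$ with $C_1C_2\eps\le R$ and $(\Lf+L_b)\eps^2\le2\eta$. By monotonicity,
$r_{k+1}\le\frac12(\Lf+L_b)\eps^2\le\eta$ for $k\ge K$. If $\gamma_k\le C_2\eps$, then
$\gamma_{k+1}\le R$, and \eqref{QG} gives $\gamma_{k+1}\le C_2\eps$. So the iterates
remain in $B_R(\bar u)$. Now \eqref{PLK} and \eqref{eq:desc} yield
$\tau r_{k+1}\le r_k-r_{k+1}$. In the special case, $\nu_*>\theta^2/(8L)$, so
$\lambda=64L^2/\theta^3$ is admissible.
\end{proof}

For convex $f$, of the order of $L/\theta$ steps suffice to halve the residual
\cite[Theorem~5.2]{WW}. In our setting, $(L/\theta)^3/2048$ steps may be necessary,
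from starting points arbitrarily close to $\bar u$.

\begin{proposition}\label{prop:lower}
In Example~\ref{ex:sharp}, let $L_k\ge L>0$ and $u_0=t\delta_t$ with $t\in(0,1]$. Then
\[
 r_N\ge\Bigl(1-\bigl(128\,N\theta^3/L^3\bigr)^{1/4}\Bigr)r_0\qquad\forall N\in\N.
\]
\end{proposition}
\begin{proof}
Put $m_k\coloneqq m(u_k)$ and
$M_k\coloneqq\dual{\nabla f(u_k)}{u_k-u_{k+1}}+g(u_k)-g(u_{k+1})$. By \eqref{eq:opt}
and the concavity of $f$, we have $L_kd_k^2\le M_k\le r_k-r_{k+1}$. Hence
$\sum_kM_k\le r_0=\theta t^2/2$, and growth gives $m_k\le t$.

Fix $k$, and write $\alpha\coloneqq L_kd_k$, $\Delta\coloneqq m_k-m_{k+1}$,
$u_k=x\pi$ and $u_{k+1}=x\pi'$. Let $\pi'-\pi=\mu_+-\mu_-$ be the Jordan
decomposition. Both parts have the same mass $p$, and
$\abs\Delta\le d_k=\int x\dd(\mu_++\mu_-)$. By \eqref{eq:opt}, $u_{k+1}$ minimizes
$\dual{\nabla f(u_k)}\cdot+g+\alpha\norm{\cdot-u_k}$. The function
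$\omega(x)\coloneqq\frac c2x^2-(Lm_k-\alpha)x$ has the unique minimizer
$x_+\coloneqq\max\{0,(Lm_k-\alpha)/c\}$ on $[0,1]$. Comparing $\pi'$ with the
probability measure $\pi-\mu_-+p\delta_{x_+}$ gives
$\int\omega\dd\mu_+\le p\,\omega(x_+)$, so $\mu_+=p\delta_{x_+}$. It follows that
\[
 \Delta=\int(x-x_+)\dd\mu_-,\qquad
 M_k=\frac c2\int(x-x_+)^2\dd\mu_--(Lm_k-cx_+)\Delta.
\]
Since $0\le Lm_k-cx_+\le\alpha$ and $\alpha\abs\Delta\le M_k$, the last integral is at
most $4M_k/c$. The Cauchy--Schwarz inequality gives $\Delta^2\le4pM_k/c$.

If $\alpha\le Lm_k/2$, then $d_k\ge px_+\ge pLm_k/(2c)$, and hence
$m_k\Delta^2\le8M_kd_k/L$. Otherwise, $m_k\Delta^2\le2\alpha d_k^2/L\le2M_kd_k/L$.
As $d_k^2\le M_k/L$, both cases give $m_k\Delta^2\le8(M_k/L)^{3/2}$. Therefore
\[
 m_k^2-m_{k+1}^2\le2m_k\abs\Delta\le\sqrt{32t}\,(M_k/L)^{3/4}.
\]
Summation and H\"older's inequality yield
\[
 t^2-m_N^2\le\sqrt{32t}\,N^{1/4}\Bigl(\frac{\theta t^2}{2L}\Bigr)^{3/4}
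 =t^2\bigl(128\,N\theta^3/L^3\bigr)^{1/4}.
\]
The claim follows from $r_N\ge\theta m_N^2/2$.
\end{proof}

\section{An application to bang-bang control}\label{sec:bb}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded Lipschitz domain. Let $c_0>0$,
$y_d\in L^2(\Omega)$ and $u_a<u_b$, and let $a\in C^2(\R)$ be nondecreasing. We
minimize $f(u)\coloneqq\frac12\norm{y_u-y_d}_{L^2(\Omega)}^2$ over
$\Uad\coloneqq\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$, where
\[
 -\Delta y_u+c_0y_u+a(y_u)=u\ \text{ in }\Omega,\qquad
 \partial_ny_u=0\ \text{ on }\partial\Omega.
\]
We work in $Y=C(\bar\Omega)$ and $\U=\MM(\bar\Omega)$, and $g$ is the indicator
function of the weak* compact convex set $\Uad$.

\begin{theorem}\label{thm:bb}
Let $\bar u$ be stationary. Suppose that $\bar\xi$ is the restriction of a function in
$C^1(\R^d)$ whose gradient does not vanish on
$Z\coloneqq\{x\in\bar\Omega\mid\bar\xi(x)=0\}$. Then $g$ is twice epi-differentiable,
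with
\begin{equation}\label{eq:g2}
 g''(h)=\int_Z\frac{\abs{\nabla\bar\xi}}{u_b-u_a}\,w^2\dd\HH^{d-1}
 \quad\text{if }h=w\,\HH^{d-1}|_Z,\ w\in L^2(\HH^{d-1}|_Z),
\end{equation}
and $g''(h)=\infty$ otherwise. Moreover, {\rm(SSC)} is equivalent to each of the
conditions {\rm(i)--(iii)} of Corollary~\ref{cor:equiv}. If it holds,
Theorems~\ref{thm:const} and~\ref{thm:alg} apply.
\end{theorem}
By Corollary~\ref{cor:equiv}, it suffices to verify \textbf{A2}, (H), \eqref{NDC} and
the statements on $g''$. This is done in the next two subsections.

\subsection{Verification of the assumptions on \texorpdfstring{$f$}{f}}
For $0\le b\in L^\infty(\Omega)$, let $T_b$ be the solution operator of the Neumann
problem for $-\Delta+c_0+b$. The operator $T_0$ maps $L^2(\Omega)$ boundedly into a
H\"older space on $\bar\Omega$ \cite{Nit}. We have $T_b=T_0(I-bT_b)$, and $T_b$ has norm
at most $1/c_0$ on $L^2(\Omega)$. Hence $T_b\colon L^2(\Omega)\to Y$ is compact, with a
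norm bound depending only on a bound for $b$. Its adjoint
$T_b^*\colon\U\to L^2(\Omega)$ extends $T_b$ and maps weak* convergent sequences to
norm convergent ones.

The states $y_u$, $u\in\Uad$, exist and are bounded in $Y$, and $f$ is continuously
differentiable with $\nabla f(u)=p_u\coloneqq T_{a'(y_u)}(y_u-y_d)$; see
\cite[Chapter~4]{Tro}. With $b\coloneqq\int_0^1a'(y_v+s(y_u-y_v))\dd s$, we have
\begin{equation}\label{eq:diff}
 y_u-y_v=T_b^*(u-v),\qquad
 p_u-p_v=T_{a'(y_v)}\bigl[y_u-y_v-(a'(y_u)-a'(y_v))p_u\bigr].
\end{equation}
This gives \textbf{A2}. Next, let $u_n=\bar u+t_nh_n\in\Uad$ with $t_n\searrow0$ and
$h_n\ws h$. Then $u_n\to\bar u$ in $L^1(\Omega)$, and thus in $L^2(\Omega)$. Hence
$y_{u_n}\to\bar y\coloneqq y_{\bar u}$ uniformly, and the associated coefficients $b_n$
tend uniformly to $\bar b\coloneqq a'(\bar y)$. The quotients
$\zeta_n\coloneqq(y_{u_n}-\bar y)/t_n$ are bounded in $L^2(\Omega)$, and so
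\[
 \zeta_n=T_{\bar b}^*h_n-T_{\bar b}\bigl((b_n-\bar b)\zeta_n\bigr)\to T_{\bar b}^*h
 \quad\text{in }L^2(\Omega).
\]
By \eqref{eq:diff}, (H) holds with
$Ah=T_{\bar b}\bigl[(1-a''(\bar y)p_{\bar u})T_{\bar b}^*h\bigr]$.

\subsection{Verification of the assumptions on \texorpdfstring{$g$}{g}}
We follow the level set computation of \cite{CW18,WW22}. The additional point is that
no mass concentrates on $\partial\Omega$.

The field $\nabla\bar\xi$ is continuous on $\bar\Omega$ and has divergence in
$L^2(\Omega)$. Local translation and mollification approximate it both uniformly and in
$H(\operatorname{div})$, so its weak normal trace is the pointwise one. By the Neumann
condition, this trace vanishes $\HH^{d-1}$-a.e.\ on $\partial\Omega$. The tangential
gradient vanishes $\HH^{d-1}$-a.e.\ on $Z\cap\partial\Omega$, which is a level set of a
Lipschitz function on $\partial\Omega$. Since $\nabla\bar\xi\ne0$ on $Z$, we conclude
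that
\begin{equation}\label{eq:null}
 \HH^{d-1}(Z\cap\partial\Omega)=0.
\end{equation}

Consider the finite measure $\mu\coloneqq\abs{\nabla\bar\xi}^{-1}\HH^{d-1}|_Z$. Let
$\Phi\colon\bar\Omega\times\R\to\R$ be a bounded Borel function with bounded support
which is continuous at $(\mu\otimes\mathrm ds)$-almost every point. We claim that
\begin{equation}\label{eq:level}
 \lim_{t\searrow0}\frac1t\int_\Omega\Phi\bigl(x,\bar\xi(x)/t\bigr)\dd x
 =\int_Z\int_\R\Phi(x,s)\dd s\dd\mu(x).
\end{equation}
For small $t$, the integrand vanishes outside any prescribed neighborhood of the
compact set $Z$. By a partition of unity, we may work in an open set on which, after
relabeling the coordinates, $x=(x',x_d)\mapsto(x',\bar\xi(x))$ is a diffeomorphism with
inverse $\Theta$. The expression on the left then equals
\[
 \iint(\chi_\Omega\Phi)\bigl(\Theta(x',ts),s\bigr)\,
 \bigl|\partial_d\bar\xi(\Theta(x',ts))\bigr|^{-1}\dd s\dd x'.
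\]
By \eqref{eq:null}, $\Theta(x',0)\notin\partial\Omega$ for almost all $x'$. Dominated
convergence and the area formula give \eqref{eq:level}.

Put $\ell\coloneqq u_b-u_a$. The choice $\Phi=\chi_{\{\abs s\le1\}}$ shows that
$\{\abs{\bar\xi}\le t\}$ has Lebesgue measure at most $Ct$ for all $t>0$ and some $C>0$.
Stationarity gives $\bar u=u_b$ on $\{\bar\xi>0\}$ and $\bar u=u_a$ on $\{\bar\xi<0\}$.
Thus, for $u\in\Uad$,
\[
 -\dual{\bar\xi}{u-\bar u}=\int_\Omega\abs{\bar\xi}\abs{u-\bar u}\dd x
 \ge t\bigl(\norm{u-\bar u}-C\ell t\bigr).
\]
Taking $t=\norm{u-\bar u}/(2C\ell)$ proves \eqref{NDC}.

For $z\in Y$, define
$h_t^z\coloneqq\ell t^{-1}\sign(z)\chi_{\{\bar\xi(\bar\xi+tz)<0\}}$. The control
$\bar u+th_t^z$ maximizes $\dual{\bar\xi+tz}\cdot$ over $\Uad$, so
$2z\in\partial g_t(h_t^z)$. We apply \eqref{eq:level} to the products of
$\chi_{\{s(s+z(x))<0\}}$ with $\psi(x)\sign z(x)$ for $\psi\in Y$, with $1$, and with
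$\abs s$. These functions are continuous wherever $s\notin\{0,-z(x)\}$. As
$t\searrow0$, we obtain
\begin{equation}\label{eq:rec}
 h_t^z\ws\ell z\mu,\qquad\norm{h_t^z}\to\ell\int\abs z\dd\mu,\qquad
 g_t(h_t^z)\to\ell\int z^2\dd\mu.
\end{equation}
Passing to the limit in the subgradient inequality at $h_t^z$ gives
\[
 g''(h)\ge\sup_{z\in Y}\Bigl(2\dual zh-\ell\int z^2\dd\mu\Bigr).
\]
By the Riesz representation theorem and the density of $Y$ in $L^2(\mu)$, the supremum
is $\ell^{-1}\int v^2\dd\mu$ if $h=v\mu$ with $v\in L^2(\mu)$, and $\infty$ otherwise.
This is the expression in \eqref{eq:g2}.

Finally, let $h=v\mu$ with $v\in L^2(\mu)$, and let $t_n\searrow0$. Choose $z_j\in Y$
with $\ell z_j\to v$ in $L^2(\mu)$. The limits of the norms in \eqref{eq:rec} are bounded
in $j$, and the weak* topology is metrizable on bounded sets. Hence there are indices
$j_n\to\infty$ such that $h_n\coloneqq h_{t_n}^{z_{j_n}}$ satisfies $h_n\ws h$ and
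$g_{t_n}(h_n)\to\ell^{-1}\int v^2\dd\mu$. This completes the proof of
Theorem~\ref{thm:bb}.\qed

\end{document}
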